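# A Fourth-Root Barrier for Small-Data Linear Optimization with Unknown Noise and Singly Observed Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Rusmevichientong showed how to tune a policy for a linear program with $n$ imprecisely estimated objective coefficients so that it matches an oracle's choice as $n\to\infty$. For non-Gaussian errors, their guarantee contains a term that does not vanish. We determine what can replace this term when the errors have known scales and a common, unknown distribution. We assume bounded means, a bounded number of observations per item, sub-Gaussian noise with a bounded density, and a fixed number of linear constraints on the unit cube. Suppose $n_1$ items are observed once and $n_2$ items at least twice. For both the Bayes-Inspired and the Regularization policy class, the minimax expected gap to the oracle is, up to logarithmic factors,
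$$\frac{n_1}{n}\,(1+n_2)^{-1/4}+n^{-1/2}.$$
Thus, when both kinds of items are plentiful, no data-driven policy can guarantee an exponent better than $1/4$, even for noise within any fixed total variation distance of the Gaussian. The exponent under Gaussian noise is $1/2$. An explicit bias correction attains the upper bound with no condition on the zeros of the noise's characteristic function.

*Key words:* Small-data, large-scale regime. Minimax lower bounds. Repeated measurements. Bias correction.

## 1. Introduction

In a large decision problem, many parameters are measured exactly once. Here are two examples.

**Choosing Products from a Long Tail:** A retailer has repeated measurements for some products and a single one for many others. In two of the five product categories reported by Gupta and Rusmevichientong (2021), henceforth GR, the median product has one recorded sale.

**Allocating a Budget after a Pilot:** An advertiser tests thousands of keywords for one period and can afford to retest only some of them.

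A single observation gives no reason to believe that its error is Gaussian. The natural remedy is to learn the error distribution from the items measured repeatedly. We ask how well this remedy can work.

Following GR, we study
$$\mathrm P^n:\quad \max_{\boldsymbol x\in\mathcal X}\ \frac1n\boldsymbol\mu^\top\boldsymbol x,\qquad \mathcal X=\Big\{\boldsymbol x\in[0,1]^n:\ \frac1n\sum_{j=1}^n\boldsymbol A_jx_j\le\boldsymbol b\Big\},$$
where $\mathcal X$ is known and nonempty, $\boldsymbol b\in\mathbb R^m$, and $\boldsymbol\mu$ is unknown. The benchmark is an oracle that knows $\boldsymbol\mu$ but must choose from a given class of data-driven policies.

For Gaussian errors, GR's Stein correction comes within $O_p(n^{-1/3})$ of the oracle for their Bayes-Inspired class. It comes within $O_p(n^{-1/2})$ for their Regularization class when the penalty is bounded away from $0$ and $\infty$. For other errors, both bounds (their Theorems 4.3 and 5.2) contain a non-normality term that does not decrease with $n$.

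**Contributions and Main Results:** We assume that the standardized errors share one unknown sub-Gaussian distribution with a bounded density, that their scales are known, and that means and sample sizes are bounded (Assumption 2.1). The following statements hold for both classes, for fixed $m$, up to logarithmic factors.

Our main result is a lower bound (Theorem 3.1). With $n_1$ *singletons* (items observed once) and $n_2$ *replicated* items, every policy has worst-case expected gap at least $(n_1/n)(1+n_2)^{-1/4}+n^{-1/2}$. The policy may use all the raw data and need not belong to the class. One knapsack constraint suffices, and the noise may be within any fixed total variation distance of the Gaussian. Hence no method extends either of GR's Gaussian rates to nearly Gaussian noise, even if 99% of the items are observed a hundred times and only the rest are singletons.

We then show that this bound is attained (Theorem 4.1). In particular, the non-normality term can be removed when $n_2$ grows polynomially in $n$, and two observations of every item restore the rate $n^{-1/2}$. Finally, $N$ direct observations of the noise are worth as much to the singletons as $N^2$ replicated items (Corollary 4.2).

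**Relationship to Prior Work:** The closest guarantees are built on Gaussian errors. Gupta et al. (2024) debias a broader family of weakly coupled problems. Under non-Gaussian errors, their bias bound involves a Wasserstein distance to normality. Chen et al. (2025) obtain regret $\tilde O(n^{-1/2})$, with a matching lower bound, for separable threshold rules in the Gaussian model. Their non-Gaussian analysis lets the number of observations per item diverge. Our correction generalizes their sinc-kernel correction, and we claim no novelty for the $n^{-1/2}$ term of our lower bound.

Ignatiadis et al. (2023) use replicates to estimate means under unknown, item-specific noise. They hold out one observation per item, which leaves no data for a singleton.

Several of our tools come from deconvolution. Identification from repeated measurements goes back to Kotlarski (1967), and estimators include those of Li and Vuong (1998), Delaigle et al. (2008), and Comte and Kappus (2015). We use the form of Kotlarski's identity in Evdokimov and White (2012) and floor a denominator as in Hall and Meister (2007). The Fourier form of Stein's identity for a known additive noise appears in Raphan and Simoncelli (2011); see also Torres (2026). Without conditions on the noise's characteristic function, estimating the density of the means has a logarithmic minimax rate (Capitao-Miniconi et al. 2024). Our polynomial rates are possible because we never estimate that density.

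The lower bound uses two fuzzy hypotheses (Tsybakov 2009). It also uses the fact, familiar from multi-reference alignment (Bandeira et al. 2020), that a random shift hides an oscillation to first order. To our knowledge, the separation between singletons and replicated items, and the resulting minimax rate, are new.

## 2. Formulation and the Minimax Gap

We use GR's finite observation model (their Example 2.2), allowing unequal scales and adding the requirement of a common noise shape. Their Appendix F.4 simulates data with this structure.

**Assumption 2.1 (Common Unknown Noise)** We observe
$$\xi_{j\ell}=\mu_j+\sigma_j\zeta_{j\ell},\qquad \ell=1,\dots,S_j,\quad j=1,\dots,n.$$
The scales $\sigma_j$ are known. The $\zeta_{j\ell}$ are i.i.d. with mean $0$, variance $1$, and an unknown density $f$. For a constant $K$,
$$1\le S_j\le K,\quad |\mu_j|\le K,\quad K^{-1}\le\sigma_j\le K,\quad \|f\|_\infty\le K,\quad \mathbb E\,e^{\zeta^2/K^2}\le2.$$

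Let $\hat\mu_j$ be the sample mean of item $j$ and $\nu_j=S_j/\sigma_j^2$ its precision. Let $J_1=\{j:S_j=1\}$ and $J_2=\{j:S_j\ge2\}$, with sizes $n_1$ and $n_2$. GR's two classes are
$$\text{Bayes-Inspired:}\qquad \boldsymbol x(\tau)\in\arg\max_{\boldsymbol x\in\mathcal X}\sum_j\frac{\nu_j}{\nu_j+\tau}\hat\mu_jx_j,\qquad\tau\ge0,$$
$$\text{Regularization:}\qquad \boldsymbol x(\Gamma)\in\arg\max_{\boldsymbol x\in\mathcal X}\sum_j\Big(\hat\mu_jx_j-\frac{\Gamma}{2\nu_j}x_j^2\Big),\qquad\Gamma\ge0.$$
We have absorbed GR's factor $\sqrt{\nu_{\min}}$ into $\Gamma$. We write $\boldsymbol x(\theta)$ for a member of either class and take all selections to be measurable.

**Definition 2.2 (Minimax Gap)** For a decision $\boldsymbol x\in\mathcal X$, let
$$\mathsf{Gap}(\boldsymbol x)=\sup_{\theta\ge0}\frac1n\boldsymbol\mu^\top\boldsymbol x(\theta)-\frac1n\boldsymbol\mu^\top\boldsymbol x.$$
Fix the sample sizes $(S_j)$ and a tolerance $\varepsilon\in(0,1]$, and let $\mathcal R_n=\inf\sup\mathbb E[\mathsf{Gap}]$. The infimum is over all policies, possibly randomized, that map $\mathcal X$, $(\sigma_j)$ and the raw data to a point of $\mathcal X$. The supremum is over all instances with at most $m$ constraints that satisfy Assumption 2.1 and have $f$ within total variation distance $\varepsilon$ of $\mathcal N(0,1)$.

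The choice $\varepsilon=1$ imposes no closeness to normality. Throughout, $c$ and $C$ denote positive constants depending only on $K$ and $\varepsilon$, and $n$ exceeds a constant of the same kind.

**Theorem 2.3 (Minimax Gap up to Logarithms)** *For each $\varepsilon\in(0,1]$ there is a $K_0(\varepsilon)$ with the following property. Let $K\ge K_0(\varepsilon)$ and $1\le m\le n$. For either class and all sample sizes $S_j\le K$,*
$$\frac{c\,r_n}{\log^8n}\ \le\ \mathcal R_n\ \le\ C\sqrt m\;r_n\log^{7/2}n,\qquad\text{where}\quad r_n=\underbrace{\frac{n_1}{n}(1+n_2)^{-1/4}}_{\text{Unknown Noise}}+\underbrace{n^{-1/2}}_{\text{Sampling}}.$$

The theorem follows from Theorems 3.1 and 4.1. For fixed $m$, it gives the following rates.

| Sample sizes | Minimax gap, up to logarithms |
|---|---|
| All items observed once | $1$ (no polynomial decay) |
| Constant fractions of singletons and of replicated items | $n^{-1/4}$ |
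| At most $n^{3/4}$ singletons | $n^{-1/2}$ |

## 3. The Gaussian Rates Are Unachievable with Many Singletons

**Theorem 3.1 (Fourth-Root Barrier)** *Under the hypotheses of Theorem 2.3,*
$$\mathcal R_n\ \ge\ c\left(\frac{n_1}{n}\cdot\frac{(1+n_2)^{-1/4}}{\log^8n}+\frac1{\sqrt n}\right).$$

For the Regularization class, the instances behind the first term have $\mathcal X=[0,1]^n$ and equal scales, and the oracle needs only a fixed compact range of positive penalties. For the Bayes-Inspired class, they have one cardinality constraint and two scales.

### 3.1. Proof Outline for Theorem 3.1

We build two populations, labeled $+$ and $-$, that produce almost the same data but call for different tuning parameters. Appendix A gives the full proof, which rests on three ideas.

**1) A cluster and a ripple.** A small cluster of singletons has mean exactly $\pm a$. The noise density carries a rapidly oscillating ripple of amplitude $\eta$, shifted by $\mp a$. The shifts cancel, so the singletons' histogram shows the same ripple in both populations. The items responsible for it are profitable in one population and unprofitable in the other.

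**2) Replicates see only the square of the ripple.** The replicated items have smoothly distributed means. Averaging over the mean erases each term of the likelihood that contains the ripple once. The remaining perturbation has size $\eta^2$, so $n_2$ items cannot distinguish the populations when $\eta\ll n_2^{-1/4}$.

**3) A plateau makes the loss linear in $\eta$.** We flatten the Gaussian density near its mode. Without the ripple, a whole interval of thresholds is then Bayes optimal, so a policy gains nothing by leaving the class. With the ripple, the oracle gains an amount proportional to $\eta$ by placing its threshold at the correct phase.

Smoothness assumptions on $f$ do not remove the barrier. The ripple has frequency $O(\log^2n)$, so if $n_2$ grows polynomially, every fixed derivative of the hard densities stays bounded.

The hard densities have compact support. Mixing in a standard Gaussian with weight $n^{-3}$ changes the expected gap by $O(n^{-2})$ and makes them positive everywhere, as GR assume, although not uniformly in $n$.

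## 4. A Near-Oracle Policy for Unknown Noise

### 4.1. The Bias-Corrected Policy

Define $\varphi(s)=\mathbb E[e^{is\zeta}]$ and $\rho(s)=\mathbb E[\zeta e^{is\zeta}]$. In Fourier terms, Stein's lemma says that $\rho(s)/\varphi(s)=is$ for Gaussian noise. We estimate this ratio instead.

For $j\in J_2$, let $U_j=\xi_{j1}/\sigma_j$ and $R_j=(\xi_{j1}-\xi_{j2})/\sigma_j$, and let $\bar U$ be the average of the $U_j$. Set
$$\hat D(s)=\frac1{n_2}\sum_{j\in J_2}\cos(sR_j),\qquad \hat Q(s)=\frac1{n_2}\sum_{j\in J_2}(U_j-\bar U)e^{isR_j},$$
with both equal to zero if $n_2=0$. These estimate $D=|\varphi|^2$ and $Q=\rho\bar\varphi$. Our estimate of the ratio is
$$\hat\psi(s)=\frac{\hat Q(s)}{\max\{\hat D(s),\alpha^2\}},\qquad\alpha=\Big(\frac{\log n}{1+n_2}\Big)^{1/4}.\tag{4.1}$$

For $\boldsymbol t\in\mathbb R^n$, let $[\boldsymbol t]$ be its projection onto $[-n,n]^n$. We estimate the in-sample bias of the threshold rule $y_j(\boldsymbol t)=\mathbb I(\hat\mu_j>t_j)$ by
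$$B(\boldsymbol t)=\frac1\pi\int_{1/n}^n\operatorname{Im}\big(\hat\psi(s)Z(s,[\boldsymbol t])\big)\frac{ds}s,\qquad Z(s,\boldsymbol t)=\frac1n\sum_{j=1}^n\sigma_je^{isS_j(\hat\mu_j-t_j)/\sigma_j}.\tag{4.2}$$

As in GR, duality reduces both classes to threshold rules. Let $\boldsymbol\lambda$ be an optimal multiplier of $\sum_j\boldsymbol A_jx_j\le n\boldsymbol b$ in the problem defining $\boldsymbol x(\theta)$. One exists because the constraints are linear. For $u\in[0,1]$, define for the two classes
$$t_j(\tau,u)=(1+\tau/\nu_j)\boldsymbol A_j^\top\boldsymbol\lambda,\qquad t_j(\Gamma,u)=\boldsymbol A_j^\top\boldsymbol\lambda+u\Gamma/\nu_j.$$
We choose $\hat\theta$ to maximize, to within $1/n$, the corrected objective
$$\hat V(\theta)=\frac1n\hat{\boldsymbol\mu}^\top\boldsymbol x(\theta)-\int_0^1B(\boldsymbol t(\theta,u))\,du.$$
Evaluating $\hat V(\theta)$ requires one optimization and no knowledge of $f$ or $K$.

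**Theorem 4.1 (Finite-Dimension Bound under Unknown Noise)** *Suppose Assumption 2.1 holds and $1\le m\le n$. For either class, with probability at least $1-1/n$,*
$$\sup_{\theta\ge0}\Big|\hat V(\theta)-\frac1n\boldsymbol\mu^\top\boldsymbol x(\theta)\Big|\le C\log^3n\left[\frac{n_1}n\Big(\frac{\log n}{1+n_2}\Big)^{1/4}+\sqrt{\frac{m\log n}n}\right],$$
*where $C$ depends only on $K$. With a larger $C$, the same expression bounds $\mathsf{Gap}(\boldsymbol x(\hat\theta))$ on this event, and it bounds $\mathbb E[\mathsf{Gap}(\boldsymbol x(\hat\theta))]$.*

The theorem needs neither strict feasibility nor a condition on the constraint matrix. It also covers all $\Gamma\ge0$, a range that GR left open, at the cost of logarithmic factors.

### 4.2. Proof Outline for Theorem 4.1

**1) The data supply a factor $\varphi^{S_j}$.** The ratio $\rho/\varphi$ is hard to estimate where $\varphi$ is small, because its denominator in (4.1) is about $|\varphi|^2$. However, the bias of item $j$ involves the ratio only after multiplication by $\varphi^{S_j}$. For $S_j\ge2$ this cancels the denominator and leaves an error of order $\alpha^2$. For a singleton it cancels only half, and the error has order $\alpha$.

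**2) Zeros of $\varphi$ cost only logarithms.** The errors above are weighted by a truncated version of $|\varphi'/\varphi|$. On each unit interval, $\varphi$ is close to a polynomial of degree $O(\log n)$, so this weight has a polylogarithmic integral.

Appendix B gives the full proof.

### 4.3. The Value of Observing the Noise Directly

Suppose we also observe $N$ independent draws from $f$, for instance by measuring a reference item with a known mean.

**Corollary 4.2 (Calibration versus Replication)** *Under the hypotheses of Theorem 2.3, with $1\le N\le n$ such draws,*
$$\frac{c\,r_{n,N}}{\log^{10}n}\le\mathcal R_n\le C\sqrt m\;r_{n,N}\log^{7/2}n,\qquad r_{n,N}=\frac{n_1}n(1+n_2+N^2)^{-1/4}+n^{-1/2}.$$

A decision-maker who knows $f$ can simulate $N=n$ draws. For fixed $m$, the gap is then $\tilde O(n^{-1/2})$ for every $f$ in Assumption 2.1, even if all items are singletons. The barrier therefore comes from having to learn the noise distribution from replicates.

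## 5. Conclusion and Future Directions

When errors share an unknown shape, GR's non-normality term can be replaced by $(n_1/n)(1+n_2)^{-1/4}$, and this is optimal up to logarithms. With bounded sample sizes, the exponent depends only on how many items lack a second observation.

We have not determined the logarithmic factors, the optimal dependence on $m$, or the rate when the $S_j$ grow with $n$. Our upper bound also relies on known scales. It would be useful to know whether a polynomial rate survives when each item has its own unknown scale.

## Appendix A: Proofs of the Results in Section 3

Write $\mathcal Fw(s)=\int e^{isx}w(x)\,dx$. Let $\delta_z$ be the point mass at $z$, and let $xG$ denote the signed measure $x\,G(dx)$. If $\mu'\sim G$ and $\zeta\sim f$ are independent, then $Y=\mu'+\zeta$ has density $G*f$, and
$$\mathbb E[\mu'\chi(Y)]=\int\chi\cdot\big((xG)*f\big)\quad\text{for bounded }\chi.$$
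We write $h\approx h'$ when $\|h-h'\|_1=O(n^{-5})$.

Let $\mathcal G$ be the Gevrey class of compactly supported smooth functions with $\|w^{(k)}\|_\infty\le C_w^{k+1}(k!)^2$ for all $k\ge 0$. We use the following standard facts (Rodino 1993, Chapter 1):

- $\mathcal G$ contains the bump $e^{-1/(1-x^2)}\mathbb I(|x|<1)$.
- It is closed under translation, dilation, products, multiplication by $x$, and convolution with compactly supported densities.
- Its members satisfy $|\mathcal Fw(s)|\le Ce^{-c\sqrt{|s|}}$.

The constants of a product depend only on those of its factors. The constants in the Fourier bound depend only on $C_w$ and the length of the support.

### A.1. Construction of the Two Populations

**The plateau.** Fix a density $f_0\in\mathcal G$ with the following properties. It is even, nonincreasing on $[0,\infty)$, at most $1$, of variance $1$, and within total variation distance $\varepsilon/2$ of $\mathcal N(0,1)$. It is supported in some $[-L,L]$ and constant on $[-10a,10a]$ for some $0<a\le1/100$.

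To obtain $f_0$, cap the Gaussian density just below its maximum, truncate it far in the tails, and normalize. Then convolve with a narrow normalized bump and rescale to unit variance. Convolution preserves symmetric unimodality, so all the properties hold. Set $K_0=2L+2$.

Let $w\in\mathcal G$ be the bump rescaled to have support $[-a,a]$ and $w(0)=1$. Let $g$ be the density proportional to $w(\cdot/3)$, so that $g\ge c$ on $[-2a,2a]$. Put $h_0=g*f_0$ and $u_0=(xg)*f_0$. Then $h_0$ is even and equals $f_0(0)$ on $[-7a,7a]$. Moreover,
$$u_0(y)=\int_0^{3a}xg(x)\big[f_0(y-x)-f_0(y+x)\big]dx$$
vanishes on $[-7a,7a]$ and satisfies $yu_0(y)\ge0$. Let $v_0=\int\max\{u_0,0\}$. For every $\chi:\mathbb R\to[0,1]$,
$$\int\chi u_0\le v_0,\quad\text{with equality if $\chi=0$ below $-7a$ and $\chi=1$ above $7a$.}\tag{A.1}$$

**The ripple and the cluster.** For a large constant $C_0$ and small constants $c_1,c_2\in(0,1]$, let
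$$\Omega=C_0\log^2n,\qquad p=\frac{c_1}\Omega,\qquad\eta=\frac{c_2}{\Omega}(1+n_2)^{-1/4},\qquad\beta=ap\eta.$$
Define
$$W(x)=\Omega^{-3}w(x-2a)\cos\big(\Omega(x-2a)\big),\qquad q=W'''.$$
The function $q$ is supported in $[a,3a]$ and satisfies $|q|\le C$. Its moments of orders $0$, $1$ and $2$ vanish.

Let $\kappa$ be $w(x)\sin(\Omega x/2)/(\pi x)$, normalized to have integral one. The proof of Lemma A.1 shows that the normalizing constant tends to one, so $|\kappa|\le\Omega$. Set
$$f_\pm=f_0+\eta\,q*\delta_{\mp a},\qquad G_\pm=g+p\,(\delta_0-\kappa)*\delta_{\pm a}.$$
For small $c_1$, both $G_\pm$ are probability measures on $[-3a,3a]$. The shifted ripples lie inside the plateau and $\eta\to0$. Hence $f_\pm$ are densities with mean $0$ and variance $1$ that are admissible in Definition 2.2.

Lemma A.1 below shows that
$$G_\pm*f_\pm\approx h_0+p\eta q,\qquad (xG_\pm)*f_\pm\approx u_0\pm\beta q,\tag{A.2}$$
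$$g*f_\pm\approx h_0,\qquad (xg)*f_\pm\approx u_0.\tag{A.3}$$
Note that $h_0+p\eta q$ is a probability density that does not depend on the sign.

**The instances.** In population $\pm$, the noise density is $f_\pm$ and the means are drawn independently as follows.

A replicated item has $\sigma_j=1$ and $\mu_j=-L-1+\mu_j'$, with $\mu_j'\sim g$. Both $\mu_j$ and $\hat\mu_j$ are therefore negative.

The singletons are divided into sets $I$ and $I'$ and have $\mu_j=\bar\mu+\sigma_j\mu_j'$. On $I$, we take $\sigma_j=1$ and $\mu_j'\sim G_\pm$. On $I'$, we take $\sigma_j=1/2$ and $\mu_j'\sim g$. Observing a singleton is equivalent to observing $Y_j=\mu_j'+\zeta_{j1}$. The remaining choices depend on the class:

- *Regularization:* $\bar\mu=0$, $I=J_1$, and $\mathcal X=[0,1]^n$.
- *Bayes-Inspired:* $\bar\mu=1$, $|I|=\lfloor n_1/2\rfloor$, and $\mathcal X=\{\boldsymbol x\in[0,1]^n:\sum_jx_j\le n_1/2\}$.

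Every realization of $\boldsymbol\mu$ satisfies Assumption 2.1. Let $\Delta$ be the total variation distance between the two laws of all the replicated items' data. Lemma A.2 below shows that
$$\Delta\le C(\sqrt{n_2}\,\eta^2+n^{-2}),\tag{A.4}$$
with $C$ independent of $c_2$.

### A.2. Proof of Theorem 3.1

Let $\mathbb E_\pm$ average over both the means and the data. The worst-case expected gap of a policy is at least $\frac12(\mathbb E_++\mathbb E_-)[\mathsf{Gap}]$. In Steps 1–4, assume $n_1\ge2$ and put
$$V_0=\bar\mu n_1/2+v_0\sum_{j\in J_1}\sigma_j.$$

**Step 1: No policy earns much more than $V_0$.** Replicated items have negative means, so every feasible $\boldsymbol x$ satisfies
$$\boldsymbol\mu^\top\boldsymbol x\le\bar\mu n_1/2+\sum_{j\in J_1}\sigma_j\mu_j'x_j.$$
Fix a policy. Let $\bar x_j^\pm(\boldsymbol y)\in[0,1]$ be its $j$th coordinate at singleton data $\boldsymbol y$, averaged over its randomization and over the replicated data in population $\pm$. Then $|\bar x_j^+-\bar x_j^-|\le\Delta$ pointwise.

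Let $h_k=h_0+\mathbb I(k\in I)p\eta q$ for $k\in J_1$. Independence across items and (A.2)–(A.3) give
$$\mathbb E_\pm[\mu_j'x_j]=\int\big(u_0\pm\mathbb I(j\in I)\beta q\big)(y_j)\prod_{k\in J_1\setminus\{j\}}h_k(y_k)\ \bar x_j^\pm(\boldsymbol y)\,d\boldsymbol y+O(n^{-4}).$$
The $u_0$ term is at most $v_0$ by (A.1). The two $q$ terms sum to at most $\beta\|q\|_1\Delta$. Therefore
$$\tfrac12(\mathbb E_++\mathbb E_-)[\boldsymbol\mu^\top\boldsymbol x]\le V_0+C|I|\beta\Delta+O(n^{-3}).\tag{A.5}$$

**Step 2: The Regularization oracle.** Here $x_j(\Gamma)=0$ on $J_2$. On $J_1$ we have $x_j(\Gamma)=\chi_\Gamma(Y_j)$, where
$$\chi_\Gamma(y)=\frac1\Gamma\int_0^\Gamma\mathbb I(y>t)\,dt.$$
Since $\int_t^\infty q=-W''(t)$ and $W'(0)=0$, we have $\int\chi_\Gamma q=-W'(\Gamma)/\Gamma$. For $0<\Gamma\le7a$, (A.1) and (A.2) yield
$$\mathbb E_\pm[\boldsymbol\mu^\top\boldsymbol x(\Gamma)]=V_0\mp|I|\beta\,W'(\Gamma)/\Gamma+O(n^{-4}).$$
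At $\Gamma_\pm=2a\pm\pi/(2\Omega)$, we have $W'(\Gamma_\pm)=\mp\Omega^{-2}(1+o(1))$ and $\Gamma_\pm\le1/2$. So in both populations,
$$\mathbb E_\pm\Big[\sup_\theta\boldsymbol\mu^\top\boldsymbol x(\theta)\Big]\ge V_0+|I|\beta\Omega^{-2}-C\sqrt n.\tag{A.6}$$

**Step 3: The Bayes-Inspired oracle.** Take $z=2a$ in population $+$ and $z=2a+\pi/\Omega$ in population $-$. Then $W''(z)=\mp\Omega^{-1}(1+o(1))$. Define
$$z'=-\frac{|I|}{|I'|}\Big(z+\frac{p\eta W''(z)}{f_0(0)}\Big)\in[-3a,0].$$
Let $\tilde{\boldsymbol x}$ accept $j\in I$ when $Y_j>z$, accept $j\in I'$ when $Y_j>z'$, and reject all other items. Let $\tilde N$ be the number accepted.

By (A.2)–(A.3), up to $O(n^{-5})$ the acceptance probabilities are $\frac12-f_0(0)z-p\eta W''(z)$ on $I$ and $\frac12-f_0(0)z'$ on $I'$. The choice of $z'$ thus gives $\mathbb E_\pm\tilde N=n_1/2+O(n^{-4})$, and independence gives $\mathbb E_\pm|\tilde N-n_1/2|\le\sqrt{n_1}$. By (A.1)–(A.3),
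$$\mathbb E_\pm[\boldsymbol\mu^\top\tilde{\boldsymbol x}]=V_0\mp|I|\beta W''(z)+O(n^{-4}).$$

The objective coefficients defining $\boldsymbol x(\tau)$ are $(1+Y_j)/(1+\tau)$ on $I$, $(1+Y_j/2)/(1+\tau/4)$ on $I'$, and negative on $J_2$. Choose $\tau\ge0$ with
$$\frac{1+\tau}{1+\tau/4}=\frac{1+z}{1+z'/2},$$
which is possible because the right side lies in $[1,2]$. Then $\tilde{\boldsymbol x}$ accepts exactly the items whose coefficient exceeds $(1+z)/(1+\tau)>0$.

The solution $\boldsymbol x(\tau)$ takes items with positive coefficients in decreasing order, until they or the budget run out. Almost surely there are no ties, so $\|\boldsymbol x(\tau)-\tilde{\boldsymbol x}\|_1\le|\tilde N-n_1/2|$. As $|\mu_j|\le K$, (A.6) holds for this class too.

**Step 4: Subtracting.** By (A.4), $\Delta\le C(c_2^2\Omega^{-2}+n^{-2})$. For small $c_2$, (A.5) and (A.6) give
$$\mathcal R_n\ \ge\ \frac{|I|\beta}{2n\Omega^2}-\frac C{\sqrt n}\ \ge\ c\,\frac{n_1}n\cdot\frac{(1+n_2)^{-1/4}}{\log^8n}-\frac C{\sqrt n}.\tag{A.7}$$

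**Step 5: The sampling term.** For arbitrary $(S_j)$, consider a new pair of instances with Gaussian noise. Divide all the items into sets $I$ and $I'$ with $|I|=\lfloor n/2\rfloor$. Choose the scales so that $\nu_j=1$ on $I$ and $\nu_j=4$ on $I'$. Let $\mu_j=\bar\mu\pm\gamma/\sqrt n$ on $I$ and $\mu_j=\bar\mu$ on $I'$. Take $\bar\mu$ and $\mathcal X$ as before, with the budget changed to $n/2$.

The two data distributions are within total variation distance $\gamma$. Every feasible point satisfies
$$\boldsymbol\mu^\top\boldsymbol x\le\bar\mu n/2\pm\gamma n^{-1/2}\sum_{j\in I}x_j.\tag{A.8}$$
Hence any policy earns at most $\bar\mu n/2+\gamma^2|I|/(2\sqrt n)$ on average over the two signs.

For class members, (A.8) is an equality if $\bar\mu=0$. If $\bar\mu=1$, it is an equality whenever at least half the estimates are positive, which fails with probability at most $e^{-cn}$.

Under either sign, $|I|^{-1}\sum_{j\in I}\mathbb E\,x_j(\theta)$ tends to a limit $\ell(\theta)$ that does not depend on $(S_j)$.

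- For the Regularization class, $\ell(\Gamma)=\mathbb E\chi_\Gamma(\zeta)$ with $\zeta\sim\mathcal N(0,1)$, so $\ell(1)>\ell(2)$.
- For the Bayes-Inspired class, the median objective coefficient converges in probability to $1$ when $\tau=0$ and to $2/3$ when $\tau=1$. So $\ell(0)=\frac12$ and $\ell(1)=\mathbb P\{\zeta>1/3\}<\frac12$.

In each class, therefore, two members have limits that differ by a constant $d_0>0$. Using the first under $+$ and the second under $-$, the oracle earns on average at least
$$\bar\mu n/2+\gamma(d_0-o(1))|I|/(2\sqrt n).$$
Taking $\gamma=d_0/2$ proves $\mathcal R_n\ge c/\sqrt n$.

This settles the case $n_1\le1$. For $n_1\ge2$, add a suitable constant multiple of this inequality to (A.7). □

### A.3. Auxiliary Lemmas for Theorem 3.1

**Lemma A.1 (Singletons Cannot See the Sign)** *For sufficiently large $C_0$, (A.2) and (A.3) hold.*

*Proof:* Call a quantity *negligible* if it is $O(e^{-c\sqrt\Omega})$. For large $C_0$, negligible quantities are $O(n^{-5})$.

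First,
$$|\mathcal Fq(s)|\le|s/\Omega|^3\big(|\mathcal Fw(s-\Omega)|+|\mathcal Fw(s+\Omega)|\big).$$
So $\|\mathcal Fq\|_1\le C$, and $\mathcal Fq$ is negligible on $|s|\le3\Omega/4$.

Second, for $v\in\mathcal G$, the transform of $v(x)\sin(\Omega x/2)/(\pi x)$ is
$$\frac1{2\pi}\int_{s-\Omega/2}^{s+\Omega/2}\mathcal Fv.$$
This is bounded, negligibly different from $v(0)$ on $|s|\le\Omega/4$, and negligible on $|s|\ge3\Omega/4$. Apply this to $v=w$ and $v=xw$. The normalizing constant of $\kappa$ is negligibly different from one, and $\mathcal F\kappa$ and $\mathcal F(x\kappa)$ are bounded. Furthermore:

- $1-\mathcal F\kappa$ and $\mathcal F(x\kappa)$ are negligible on $|s|\le\Omega/4$;
- $\mathcal F\kappa$ and $\mathcal F(x\kappa)$ are negligible on $|s|\ge3\Omega/4$.

It follows that each of
$$(\delta_0-\kappa)*f_0,\qquad(x\kappa)*f_0,\qquad\kappa*q,\qquad(x\kappa)*q,\qquad v*q\ \ (v\in\mathcal G)\tag{A.9}$$
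has a Fourier transform of negligible $L^1$ norm. By Fourier inversion these functions are uniformly negligible. Their supports are bounded, so they are also negligible in $L^1$.

Now expand the convolutions in (A.2) and (A.3), using
$$xG_\pm=xg+p\big(\pm a(\delta_0-\kappa)-x\kappa\big)*\delta_{\pm a}.$$
Discard the terms in (A.9), with $v=g$ and $v=xg$. Because $\delta_{\pm a}*\delta_{\mp a}=\delta_0$, the remaining terms are exactly the stated right-hand sides. □

**Lemma A.2 (Replicates See Only Second-Order Terms)** *For sufficiently large $C_0$, (A.4) holds.*

*Proof:* After a known shift, the data of an item with $S\le K$ observations have density
$$P_\pm(\boldsymbol z)=\int g(x)\prod_{\ell=1}^Sf_\pm(z_\ell-x)\,dx.$$
Expand in $\eta$ as $P_\pm=P_0+\eta P_1+P_2$, where $P_0$ uses $f_0$ in every factor and $P_2$ collects the terms of order at least two. Since $|q*\delta_{\mp a}|\le Cf_0$, we have $|P_1|\le CP_0$ and $|P_2|\le C\eta^2P_0$.

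The $\ell$th term of $P_1$ is $(v*q)(z_\ell\pm a)$, where $v(x)=g(x)\prod_{k\ne\ell}f_0(z_k-x)$. This $v$ belongs to $\mathcal G$, with constants and support bounded uniformly in $\boldsymbol z$. By (A.9), $P_1$ is uniformly negligible. Its support is bounded, so $\|P_1\|_1=O(n^{-5})$. Hence
$$\chi^2(P_\pm,P_0)\le2\int\frac{\eta^2P_1^2+P_2^2}{P_0}\le C(n^{-5}+\eta^4).$$
Kullback–Leibler divergence is at most $\chi^2$ and is additive over the $n_2$ items. Pinsker's inequality and the triangle inequality give (A.4). □

## Appendix B: Proofs of the Results in Section 4

Constants in Sections B.1 and B.2 depend only on $K$. Write
$$e_j=\hat\mu_j-\mu_j,\qquad\omega_n=\sqrt{\frac{m\log n}n},\qquad M(s)=\max\{|\varphi(s)|,\alpha\},\qquad\Lambda(s)=1+\frac{|\rho(s)|}{M(s)}.$$
Let $\mathcal V\subseteq\mathbb R^n$ be the span of $(1/\nu_j)_j$ and the vectors $(A_{kj})_j$ and $(A_{kj}/\nu_j)_j$ for $k\le m$. This subspace is deterministic, has dimension $d\le2m+1$, and contains every $\boldsymbol t(\theta,u)$. Let $\mathcal T=\{[\boldsymbol t]:\boldsymbol t\in\mathcal V\}$.

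### B.1. Proof of Theorem 4.1

Work on the event of Lemma B.1 below. On it, $\max_j|\hat\mu_j|<n$, so $\boldsymbol y(\boldsymbol t)=\boldsymbol y([\boldsymbol t])$ for all $\boldsymbol t$.

**Reduction to thresholds.** For $\Gamma>0$, the optimality conditions show that $x_j(\Gamma)$ is the projection of $\nu_j(\hat\mu_j-\boldsymbol A_j^\top\boldsymbol\lambda)/\Gamma$ onto $[0,1]$. This equals $\int_0^1y_j(\boldsymbol t(\Gamma,u))\,du$.

For $\Gamma=0$ and for the Bayes-Inspired class, complementary slackness gives $x_j(\theta)=y_j(\boldsymbol t(\theta,u))$ unless $\hat\mu_j=t_j(\theta,u)$. Almost surely, no vector in $\mathcal V$ agrees with $\hat{\boldsymbol\mu}$ in more than $d$ coordinates, because the projection of $\mathcal V$ onto any $d+1$ coordinates is a null set. Thus
$$\sup_\theta\Big|\hat V(\theta)-\frac1n\boldsymbol\mu^\top\boldsymbol x(\theta)\Big|\le\frac dn\max_j|e_j|+\sup_{\boldsymbol t\in\mathcal T}\Big|\frac1n\boldsymbol e^\top\boldsymbol y(\boldsymbol t)-B(\boldsymbol t)\Big|.\tag{B.1}$$
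The first term is at most $C\omega_n$.

**Error of the correction.** For fixed $\boldsymbol t\in\mathcal T$, put $b_j=S_j(\mu_j-t_j)/\sigma_j$. Then
$$\mathbb EZ(s,\boldsymbol t)=\frac1n\sum_j\sigma_j\varphi(s)^{S_j}e^{isb_j}.$$
Use Lemma B.1 to replace $\frac1n\boldsymbol e^\top\boldsymbol y(\boldsymbol t)$ and $Z$ by their expectations, and compare (4.2) with Lemma B.2. The supremum on the right of (B.1) is at most
$$C\omega_n+C\int_{1/n}^n\Big(\omega_n|\hat\psi|+\frac1n\sum_j|\varphi|^{S_j-1}|\hat\psi\varphi-\rho|\Big)\frac{ds}s.\tag{B.2}$$
This step is pathwise, so it does not need $\hat\psi$ to be independent of $Z$.

By Lemma B.3, $|\hat\psi|\le C\Lambda$. The $j$th summand is at most $C\alpha\Lambda$ if $S_j=1$, because $M\ge\alpha$. It is at most $C\alpha^2\Lambda$ if $S_j\ge2$, because $M\ge|\varphi|$. Lemma B.4 now bounds (B.2) by
$$C\log^3n\,\Big(\omega_n+\frac{n_1}n\alpha+\frac{n_2}n\alpha^2\Big).$$
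Since $n_2\alpha^2/n\le\omega_n$, the first claim follows.

The gap of $\boldsymbol x(\hat\theta)$ is at most twice this uniform error plus $1/n$. Off the event it is at most $K$, which gives the bound in expectation. □

### B.2. Auxiliary Lemmas for Theorem 4.1

**Lemma B.1 (Uniform Concentration)** *With probability at least $1-1/n$, we have $\max_{j,\ell}|\zeta_{j\ell}|\le C\sqrt{\log n}$ and, for all $s\in[0,n]$ and $\boldsymbol t\in\mathcal T$:*

i) $\frac1n\big|\boldsymbol e^\top\boldsymbol y(\boldsymbol t)-\mathbb E[\boldsymbol e^\top\boldsymbol y(\boldsymbol t)]\big|\le C\omega_n$;

ii) $|Z(s,\boldsymbol t)-\mathbb EZ(s,\boldsymbol t)|\le C\omega_n$, *also when the sum defining $Z$ is restricted to $J_1$ or to $J_2$*;

iii) $|\hat D(s)-D(s)|+|\hat Q(s)-Q(s)|\le C\alpha^2$.

*Proof:* We show that each assertion fails with probability $O(n^{-2})$. The bound on the maximum follows from sub-Gaussian tails and a union bound.

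For $\boldsymbol t\in\mathcal T$, let $\boldsymbol t^-$ round each coordinate down to $n^{-3}\mathbb Z$, and let $t_j^+=t_j^-+n^{-3}$. The vector $\boldsymbol t^-$ is determined by the truth values of at most $3n^5$ affine inequalities on $\mathcal V$. On a $d$-dimensional space, $k$ affine inequalities have at most $(k+1)^d$ patterns of truth values (see Pollard 1990, Section 4). So there are at most $n^{7d}$ pairs $(\boldsymbol t^-,\boldsymbol t^+)$.

i) Treat the positive and negative parts of $e_j$ separately. Each resulting average is monotone in $\boldsymbol t$, so it lies between its values at $\boldsymbol t^-$ and $\boldsymbol t^+$. The expectations at these two points differ by at most $Cn^{-3/2}$, by Cauchy–Schwarz and the bounded density of $\hat\mu_j$. The sub-Gaussian Hoeffding inequality and a union bound over the pairs finish the proof.

ii) The summands are independent and bounded. When $\max_j|\hat\mu_j|<n$, both $Z$ and $\mathbb EZ$ are $Cn$-Lipschitz in $s$ and, for the sup norm, in $\boldsymbol t$. Apply Hoeffding's inequality at each $\boldsymbol t^-$ and each $s\in n^{-2}\mathbb Z\cap[0,n]$.

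iii) If $n_2=0$, then $\alpha\ge1$ and $|D|,|Q|\le1$. Otherwise, $R_j=\zeta_{j1}-\zeta_{j2}$, so $\mathbb Ee^{isR_j}=D(s)$ and $\mathbb E[\zeta_{j1}e^{isR_j}]=Q(s)$. Write $a_j=\mu_j/\sigma_j$, and let $\bar a$ and $\bar\zeta$ be the averages of $a_j$ and $\zeta_{j1}$ over $J_2$. Then
$$\hat Q(s)=\frac1{n_2}\sum_{j\in J_2}(a_j-\bar a+\zeta_{j1})e^{isR_j}-\frac{\bar\zeta}{n_2}\sum_{j\in J_2}e^{isR_j}.$$
The first average has mean $Q(s)$ and independent sub-Gaussian terms. The second term is at most $|\bar\zeta|$ in modulus. On the event bounding the maximum, $\hat D$, $\hat Q$, $D$ and $Q$ are $C\log n$-Lipschitz. Hoeffding's inequality on the same grid of $s$ gives errors of at most $C\sqrt{\log n/n_2}\le C'\alpha^2$. □

**Lemma B.2 (Bias of a Threshold Rule)** *For fixed $t_j\in\mathbb R$ and $b_j=S_j(\mu_j-t_j)/\sigma_j$,*
$$\Big|\mathbb E[e_j\mathbb I(\hat\mu_j>t_j)]-\frac{\sigma_j}\pi\int_{1/n}^n\operatorname{Im}\big(\rho(s)\varphi(s)^{S_j-1}e^{isb_j}\big)\frac{ds}s\Big|\le\frac C{\sqrt n}.$$

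*Proof:* Let $T=\sum_\ell\zeta_{j\ell}$. The expectation equals $(\sigma_j/S_j)\,\mathbb E[T\,\mathbb I(T+b_j>0)]$. The Dirichlet integral
$$H(y)=\frac12+\frac1\pi\int_0^n\frac{\sin sy}s\,ds$$
satisfies $|H(y)-\mathbb I(y>0)|\le\min\{1,1/(n|y|)\}$. The square of this bound integrates to $4/n$. The density of $T$ is at most $K$, so by Cauchy–Schwarz, replacing the indicator by $H(T+b_j)$ costs at most $C/\sqrt n$.

Now use Fubini's theorem, $\mathbb ET=0$, and $\mathbb E[Te^{isT}]=S_j\rho(s)\varphi(s)^{S_j-1}$. This gives the stated integral, taken over $[0,n]$. Since $|\rho(s)|=|\mathbb E[\zeta(e^{is\zeta}-1)]|\le s$, the interval $[0,1/n]$ contributes $O(1/n)$. □

**Lemma B.3 (Accuracy of the Estimated Ratio)** *If Lemma B.1(iii) holds, then on $[0,n]$,*
$$|\hat\psi|\le C\Lambda,\qquad|\hat\psi\varphi-\rho|\le C\alpha^2\Lambda/M.$$

*Proof:* Let $\tilde D=\max\{\hat D,\alpha^2\}$. Then $|\tilde D-D|\le C\alpha^2$, and hence $M^2\le C\tilde D$. It follows that
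$$|\hat\psi|\le C(|\rho||\varphi|+\alpha^2)/M^2\le C\Lambda.$$
Since $Q\varphi=\rho D$,
$$\hat\psi\varphi-\rho=\frac{(\hat Q-Q)\varphi+\rho(D-\tilde D)}{\tilde D}.$$
Its modulus is at most $C\alpha^2(|\varphi|+|\rho|)/M^2\le C\alpha^2\Lambda/M$. □

**Lemma B.4 (Zeros Cost Only Logarithms)** *For every $\alpha\ge1/n$, we have $\int_{1/n}^n\Lambda(s)\,ds/s\le C\log^3n$.*

*Proof:* On $[0,1]$, we have $|\varphi(s)|\ge1-s^2/2\ge\frac12$ and $|\rho|\le1$, so $\Lambda\le3$. It therefore suffices to show that $\Lambda$ has integral $O(\log^2n)$ over every unit interval.

Assumption 2.1 gives $\|\varphi^{(k)}\|_\infty\le\mathbb E|\zeta|^k\le K^k\sqrt{2\,k!}$. On a given unit interval, a Taylor polynomial $P$ of degree $k=O(\log n)$ therefore approximates both $\varphi$ and $\varphi'$ to within $1/(2n)$. Consequently $M\ge\frac12\max\{|P|,1/n\}$. Since $|\rho|=|\varphi'|$,
$$\Lambda\le2+2\sum_{v\in\{\operatorname{Re}P,\ \operatorname{Im}P\}}\frac{|v'|}{\max\{|v|,1/n\}}.$$
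Each $v$ is a real polynomial with $|v|\le2$ on the interval, and the interval splits into at most $k$ pieces on which $v$ is monotone. By a change of variables, each piece contributes at most
$$\int_{-2}^2\frac{dy}{\max\{|y|,1/n\}}=O(\log n).\qquad\square$$

### B.3. Proof of Corollary 4.2

**Upper bound.** If $N^2\le1+n_2$, ignore the extra draws and apply Theorem 4.1.

Otherwise, let $\hat\varphi$ and $\hat\rho$ be the empirical versions of $\varphi$ and $\rho$ computed from the draws, and put $\alpha_1=\sqrt{\log n/N}$. As in Lemma B.1(iii), both are accurate to $C\alpha_1$ on $[0,n]$ with probability at least $1-1/n$. Define
$$\hat M=\max\{|\hat\varphi|,\alpha_1\},\qquad\hat\psi_1=\hat\rho\,\overline{\hat\varphi}/\hat M^2.$$
Let $\Lambda_1$ be $\Lambda$ with $\alpha_1$ in place of $\alpha$. Because $\max\{|\varphi|,\alpha_1\}\le C\hat M$, we have $|\hat\psi_1|\le|\hat\rho|/\hat M\le C\Lambda_1$. Also,
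$$\hat\psi_1\varphi-\rho=\hat\psi_1(\varphi-\hat\varphi)+(\hat\rho-\rho)+\hat\rho\big(|\hat\varphi|^2/\hat M^2-1\big).$$
The last term vanishes unless $\hat M=\alpha_1$, in which case $|\hat\rho|\le C\alpha_1\Lambda_1$. Hence $|\hat\psi_1\varphi-\rho|\le C\alpha_1\Lambda_1$.

In (4.2), use $\hat\psi_1$ for the singletons and $\hat\psi$ for the replicated items. The argument of Section B.1, applied to the two sums separately, bounds the expected gap by $C\log^3n\,(n_1\alpha_1/n+\omega_n)$.

**Lower bound.** Repeat Appendix A with $\eta=c_2\Omega^{-2}(1+n_2+N^2)^{-1/4}$, treating the extra draws as part of the replicated data. Since $\chi^2(f_\pm,f_0)\le C\eta^2$, (A.4) becomes
$$\Delta\le C(\sqrt{n_2}\,\eta^2+\sqrt N\,\eta+n^{-2})\le C'(c_2\Omega^{-2}+n^{-2}).$$
Step 4 applies for small $c_2$ and loses one more factor of $\Omega$. Step 5 is unchanged, because its two instances have the same noise distribution. □
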